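\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\R}{\mathbb{R}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{alg}{Algorithm}
\newtheorem{rem}{Remark}

\title{A short convergence proof for a splitting gradient algorithm\\
for paramonotone equilibrium problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Muu, Duc and Le introduced a splitting gradient algorithm for equilibrium
problems in Hilbert space whose bifunction is a sum of two terms. Their main
theorem states that the iterates converge weakly in the paramonotone case and
strongly in the strongly pseudomonotone case. We give a short, self-contained
proof. One elementary lemma on real sequences is applied twice: to the distance
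from a solution, and to a Lipschitz envelope of the bifunction. Both conclusions
then follow directly. The proof needs no constraint qualification, requires
only pseudomonotonicity in place of monotonicity, and closes a gap that the
original argument leaves in infinite dimensions. We also prove the accompanying
ergodic theorem.
\end{abstract}

\section{Introduction}

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $\cH$,
and $f:\cH\times\cH\to\R\cup\{+\infty\}$ is finite on $C\times C$. We study the
equilibrium problem
\begin{equation}
\text{find } x\in C \text{ such that } f(x,y)\ge 0\quad\forall y\in C. \tag{$EP$}
\end{equation}
Convex minimization, variational inequalities and Nash games all fit this format
(see \cite{BCPP,BO}). Santos and Scheimberg \cite{SS} solved finite-dimensional
paramonotone problems by a projected subgradient method with normalized steps.
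For $f=f_1+f_2$, the methods of \cite{AH,HV} treat the two terms separately,
under H\"older or Lipschitz-type conditions. Muu, Duc and Le \cite{MDL} combined
splitting with normalized steps in order to dispense with such conditions; see
also the later journal article of Duc and Le \cite{DL}.\footnote{Our comments on
the original proof concern the preprint \cite{MDL}. We have not examined the
proof printed in \cite{DL}.}

The proof of the main result \cite[Theorem 1]{MDL} calls on subdifferential
calculus under a constraint qualification, the dual equilibrium problem, two
lemmas on recursive inequalities, and a theorem on unique solvability. It
produces \emph{one} weak cluster point that solves $(EP)$. In infinite
dimensions this is not enough (see Remark \ref{rem:gap}). The difficulty is
that, for a solution $p$, the basic estimate gives only
$\liminf_k|f(x^k,p)|=0$, while $f(\cdot,p)$ is merely semicontinuous. For
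demipositive operators, the classical way around this difficulty is due to Bruck
\cite{Bruck}; discrete versions are in \cite{BL} and \cite[Section 6]{PS}. One
divides the times into good and bad ones by a threshold, bounds the length of
the trajectory over the bad times, and replaces a given weakly convergent
subsequence by a nearby one taken at good times.

In this paper we keep Bruck's idea of passing to nearby points, but obtain those
points without thresholds or selection of times. We work with the numbers
\[
d_k=\inf_{w\in C}\big\{\|x^k-w\|+|f(w,p)|\big\}.
\]
Their squares satisfy the same kind of recursion as $\|x^k-p\|^2$, and this
forces $d_k\to0$ along the whole sequence. The weak and the strong convergence
statements both follow from this one fact. Of the tools listed above, only the
simpler lemma on sequences remains.

The ingredients are classical. The number $d_k$ is the value at $x^k$ of a
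Pasch--Hausdorff envelope (see \cite[Chapter 12]{BC}). The scalar principle that
gives $d_k\to0$ appears in Alber, Iusem and Solodov \cite{AIS}, and proving it
by squaring imitates a familiar proof of Barb\u{a}lat-type lemmas. Uniqueness of
the weak cluster point is Opial's argument \cite{Opial}. Our basic estimate
\eqref{eq:basic} is that of \cite{MDL} with a corrected constant, and its use to
bound the step length is found in \cite{ML}. The contribution here is to apply
the scalar principle to the envelope. All of these steps are proved below.

Section \ref{sec:prel} contains the definitions and two standard lemmas. Section
\ref{sec:main} states the algorithm and proves its convergence, and Section
\ref{sec:concl} sums up.

\section{Preliminaries}\label{sec:prel}

We use the same monotonicity notions as \cite{MDL}.

\begin{defi}
On the set $C$, the bifunction $f$ is called
\begin{itemize}
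\item[(i)] \emph{monotone} if $f(x,y)+f(y,x)\le0$ for all $x,y\in C$;
\item[(ii)] \emph{pseudomonotone} if $f(x,y)\ge0$ implies $f(y,x)\le0$ for all
$x,y\in C$;
\item[(iii)] \emph{strongly pseudomonotone} if, for some $\gamma>0$,
$f(x,y)\ge0$ implies $f(y,x)\le-\gamma\|x-y\|^2$ for all $x,y\in C$;
\item[(iv)] \emph{paramonotone} with respect to a set $S\subset C$ if $p\in S$,
$x\in C$ and $f(p,x)=f(x,p)=0$ imply $x\in S$.
\end{itemize}
\end{defi}

Each of (i) and (iii) implies (ii). The next two lemmas are well known; for the
first, compare \cite[Lemma 1]{TX}.

\begin{lem}\label{lem:seq}
Let $a_k,b_k,c_k\ge0$ satisfy $a_{k+1}\le a_k-b_k+c_k$ for all $k$, with
$\sum_k c_k<\infty$. Then $\sum_k b_k<\infty$ and $\{a_k\}$ converges.
\end{lem}

\begin{proof}
The sequence $a_k+\sum_{j<k}b_j+\sum_{j\ge k}c_j$ is nonnegative and
nonincreasing, so it converges. Hence $\sum_j b_j<\infty$, and then $\{a_k\}$
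converges too.
\end{proof}

\begin{lem}\label{lem:prox}
Let $\varphi:C\to\R$ be convex, let $v\in\cH$, and let $u$ minimize
$h:=\varphi+\frac12\|\cdot-v\|^2$ over $C$. Then
\[
\|u-x\|^2+\|u-v\|^2\le\|v-x\|^2+2\varphi(x)-2\varphi(u)\qquad\forall x\in C.
\]
\end{lem}

\begin{proof}
For $0<t<1$,
\[
h(u)\le h\big((1-t)u+tx\big)\le(1-t)h(u)+th(x)-\tfrac12t(1-t)\|u-x\|^2 .
\]
Subtract $(1-t)h(u)$, divide by $t$ and let $t\to0$. The result,
$h(u)+\frac12\|u-x\|^2\le h(x)$, is the claim.
\end{proof}

\section{The problem, the algorithm and the convergence proof}\label{sec:main}

\subsection{The problem}

Let $f=f_1+f_2$, where $f_1,f_2$ are finite on $C\times C$ and $f_i(x,x)=0$ for
$x\in C$. Write $\partial_2f_i(x,x)$ for the subdifferential of $f_i(x,\cdot)$
at $x$. As in \cite{MDL}, the solution set $S$ of $(EP)$ is assumed nonempty,
and we consider the following conditions.

\begin{itemize}
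\item[(A1)] For every $x\in C$, the functions $f_1(x,\cdot)$ and $f_2(x,\cdot)$
are convex and subdifferentiable on $C$, and $f(\cdot,x)$ is weakly upper
semicontinuous on $C$.
\item[(A2)] Along any bounded sequence $\{x^k\}\subset C$, every choice of
subgradients $g_i^k\in\partial_2f_i(x^k,x^k)$, $i=1,2$, is bounded.
\item[(A3)] $f$ is monotone on $C$.
\end{itemize}

\subsection{The algorithm and its convergence}

\begin{alg}[Muu, Duc and Le \cite{MDL}]\label{alg}
Fix $x^0\in C$ and positive numbers $\beta_k$ with $\sum_k\beta_k=\infty$ and
$\sum_k\beta_k^2<\infty$. For $k=0,1,\dots$, pick
$g_i^k\in\partial_2f_i(x^k,x^k)$, $i=1,2$, and set
\begin{align*}
\eta_k&:=\max\{\beta_k,\|g_1^k\|,\|g_2^k\|\},\qquad \lambda_k:=\beta_k/\eta_k,\\
y^k&:=\arg\min\big\{\lambda_kf_1(x^k,y)+\tfrac12\|y-x^k\|^2: y\in C\big\},\\
x^{k+1}&:=\arg\min\big\{\lambda_kf_2(x^k,y)+\tfrac12\|y-y^k\|^2: y\in C\big\}.
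\end{align*}
\end{alg}

Subdifferentiability makes $f_i(x,\cdot)$ lower semicontinuous on $C$, so each
of these strongly convex programs has exactly one solution.

The following theorem contains \cite[Theorem 1]{MDL}. That statement assumes, in
both parts, (A3), paramonotonicity, and an interiority or continuity condition.

\begin{thm}\label{thm:main}
Assume {\rm(A1)} and {\rm(A2)}, and let $\{x^k\}$ be generated by Algorithm
\ref{alg}.
\begin{itemize}
\item[\rm(a)] If $f$ is pseudomonotone on $C$ (for instance, if {\rm(A3)} holds)
and paramonotone with respect to $S$, then $\{x^k\}$ converges weakly to a point
of $S$.
\item[\rm(b)] If $f$ is strongly pseudomonotone on $C$, then $S$ is a single
point and $\{x^k\}$ converges to it in norm.
\end{itemize}
\end{thm}

\begin{proof}
\emph{Step 1: the basic estimate.} Since $f_i(x^k,x^k)=0$ and
$\lambda_k\|g_i^k\|\le\beta_k$, the subgradient inequality gives
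$-\lambda_kf_i(x^k,y)\le\beta_k\|y-x^k\|$ for $y\in C$. Put $s=\|y^k-x^k\|$ and
$t=\|x^{k+1}-y^k\|$, so that $\|x^{k+1}-x^k\|\le s+t$. For $x\in C$, Lemma
\ref{lem:prox} applied to the two programs yields
\begin{align*}
\|y^k-x\|^2+s^2&\le\|x^k-x\|^2+2\lambda_kf_1(x^k,x)+2\beta_ks,\\
\|x^{k+1}-x\|^2+t^2&\le\|y^k-x\|^2+2\lambda_kf_2(x^k,x)+2\beta_k(s+t).
\end{align*}
Adding these, and using $4\beta_ks-s^2\le4\beta_k^2$ and
$2\beta_kt-t^2\le\beta_k^2$, we get
\begin{equation}\label{eq:basic}
\|x^{k+1}-x\|^2\le\|x^k-x\|^2+2\lambda_kf(x^k,x)+5\beta_k^2\qquad\forall x\in C.
\end{equation}
The choice $x=x^k$ shows that $\|x^{k+1}-x^k\|\le3\beta_k$.

\medskip
\emph{Step 2: two applications of Lemma \ref{lem:seq}.} Let $p\in S$ be
arbitrary. Pseudomonotonicity gives $f(x^k,p)\le0$. By \eqref{eq:basic} and
Lemma \ref{lem:seq}, $\{\|x^k-p\|\}$ converges and
$\sum_k\lambda_k|f(x^k,p)|<\infty$. In particular $\{x^k\}$ is bounded, so
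$\{\eta_k\}$ is bounded by (A2). Since $\beta_k=\eta_k\lambda_k$, we obtain
$\sum_k\beta_k|f(x^k,p)|<\infty$. Now define
\[
d_k:=\inf_{w\in C}\big\{\|x^k-w\|+|f(w,p)|\big\}.
\]
Taking $w=x^k$ gives $0\le d_k\le|f(x^k,p)|$, so $\sum_k\beta_kd_k<\infty$. The
triangle inequality gives $d_{k+1}\le d_k+3\beta_k$, so
\[
d_{k+1}^2\le d_k^2+\big(6\beta_kd_k+9\beta_k^2\big).
\]
The term in parentheses is summable, and Lemma \ref{lem:seq} shows that
$\{d_k\}$ converges. The limit is $0$, because $\sum_k\beta_kd_k<\infty$ and
$\sum_k\beta_k=\infty$. Hence there are points $w^k\in C$ with
\begin{equation}\label{eq:near}
\|x^k-w^k\|\to0\qquad\text{and}\qquad f(w^k,p)\to0 .
\end{equation}

\medskip
\emph{Step 3: proof of} (a). Let $u$ be any weak cluster point of $\{x^k\}$. It
lies in $C$, which is weakly closed. By \eqref{eq:near}, $u$ is also a weak
cluster point of $\{w^k\}$, and weak upper semicontinuity gives $f(u,p)\ge0$. We
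also have $f(p,u)\ge0$, since $p\in S$. By pseudomonotonicity both numbers
vanish, and by paramonotonicity $u\in S$.

If $u$ and $v$ are two weak cluster points, then $u,v\in S$, so by Step 2
\begin{equation}\label{eq:opial}
2\langle x^k,u-v\rangle=\|x^k-v\|^2-\|x^k-u\|^2+\|u\|^2-\|v\|^2
\end{equation}
converges. Computing the limit along the two subsequences gives
$\langle u,u-v\rangle=\langle v,u-v\rangle$, that is, $u=v$. The bounded
sequence $\{x^k\}$ thus has exactly one weak cluster point, which lies in $S$,
and it converges weakly to that point.

\medskip
\emph{Step 4: proof of} (b). Since $f(p,w^k)\ge0$, we have
$\gamma\|w^k-p\|^2\le-f(w^k,p)$. So $x^k\to p$ by \eqref{eq:near}. As $p\in S$
was arbitrary, $S=\{p\}$.
\end{proof}

\begin{rem}\label{rem:gap}
The proof in \cite{MDL} finds a solution $\bar x$ that is the weak limit of a
subsequence, and infers weak convergence of the whole sequence from the
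convergence of $\|x^k-\bar x\|$. This inference is valid in finite dimensions
only. If $\{e_j\}$ is orthonormal, the sequence $e_0,e_1,e_0,e_2,e_0,e_3,\dots$
stays at distance $1$ from its weak cluster point $0$, yet has no weak limit.
For related algorithms, the same inference is made in the proof of
\cite[Theorem 1]{ML}, and the proof of \cite[Theorem 3.4]{Hieu} asserts without
argument that the other weak cluster points are solutions. For Algorithm
\ref{alg}, relation \eqref{eq:near} supplies the missing step.
\end{rem}

\begin{rem}
In \cite{MDL}, estimate \eqref{eq:basic} appears with $2\beta_k^2$ in place of
$5\beta_k^2$. The value of the constant does not affect convergence, but $2$ is
too small. Take $\cH=\R$, $C=[0,\infty)$, $f_1(x,y)=f_2(x,y)=y-x$, $x^0=2$ and
$\beta_0=1$. Then $x^1=0$, and so $|x^1-x^0|^2=4\beta_0^2$.
\end{rem}

Without paramonotonicity the iterates need not converge, as the rotation example
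in \cite{MDL} shows. For that case the authors use the averages
\[
z^k:=\frac1{\Lambda_k}\sum_{j=0}^k\lambda_jx^j,\qquad
\Lambda_k:=\sum_{j=0}^k\lambda_j .
\]
Their second theorem also follows from \eqref{eq:basic}, by the usual averaging
argument (compare \cite{Passty}) and Minty's device. We include it for
completeness.

\begin{thm}\label{thm:erg}
Under {\rm(A1)--(A3)}, the sequence $\{z^k\}$ converges weakly to a point of
$S$.
\end{thm}

\begin{proof}
Steps 1 and 2 above did not use paramonotonicity. They show that $\{x^k\}$ and
$\{\eta_k\}$ are bounded, so $\{z^k\}\subset C$ is bounded and
$\Lambda_k\to\infty$. For $x\in C$, convexity, (A3) and \eqref{eq:basic} give
\[
2\Lambda_kf(x,z^k)\le2\sum_{j=0}^k\lambda_jf(x,x^j)
\le-2\sum_{j=0}^k\lambda_jf(x^j,x)\le\|x^0-x\|^2+5\sum_{j=0}^\infty\beta_j^2 .
\]
Let $u\in C$ be a weak cluster point of $\{z^k\}$. On $C$, the function
$f(x,\cdot)$ is convex and lower semicontinuous, hence weakly lower
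semicontinuous. Therefore $f(x,u)\le0$ for all $x\in C$. Given $y\in C$ and
$0<t<1$, put $x_t=(1-t)u+ty$. Then
\[
0=f(x_t,x_t)\le(1-t)f(x_t,u)+tf(x_t,y)\le tf(x_t,y).
\]
Thus $f(x_t,y)\ge0$, and letting $t\to0$ gives $f(u,y)\ge0$ by upper
semicontinuity. So $u\in S$.

If $u,v$ are two weak cluster points of $\{z^k\}$, then $u,v\in S$, and
$\langle x^k,u-v\rangle$ converges by \eqref{eq:opial}. Since
$\Lambda_k\to\infty$, its weighted means $\langle z^k,u-v\rangle$ converge as
well. As in Step 3, $u=v$, and the theorem follows.
\end{proof}

\section{Conclusion}\label{sec:concl}

The convergence theorems of \cite{MDL} hold in every real Hilbert space, with no
constraint qualification. The two subprograms enter the proof only through
estimate \eqref{eq:basic}. Passing from $|f(\cdot,p)|$ to its Lipschitz envelope
turns information about one subsequence into information about the whole
sequence, and this gives the weak and the strong convergence results together.

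\begin{thebibliography}{99}

\bibitem{AIS} Alber, Ya.I., Iusem, A.N., Solodov, M.V.: On the projected
subgradient method for nonsmooth convex optimization in a Hilbert space. Math.
Program. 81, 23--35 (1998)

\bibitem{AH} Anh, P.K., Hai, T.N.: Splitting extragradient-like algorithms for
strongly pseudomonotone equilibrium problems. Numer. Algorithms 76, 67--91
(2017)

\bibitem{BC} Bauschke, H.H., Combettes, P.L.: Convex Analysis and Monotone
Operator Theory in Hilbert Spaces. Springer, New York (2011)

\bibitem{BCPP} Bigi, G., Castellani, M., Pappalardo, M., Passacantando, M.:
Existence and solution methods for equilibria. Eur. J. Oper. Res. 227, 1--11
(2013)

\bibitem{BO} Blum, E., Oettli, W.: From optimization and variational
inequalities to equilibrium problems. Math. Student 63, 123--145 (1994)

\bibitem{BL} Br\'ezis, H., Lions, P.-L.: Produits infinis de r\'esolvantes.
Israel J. Math. 29, 329--345 (1978)

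\bibitem{Bruck} Bruck, R.E.: Asymptotic convergence of nonlinear contraction
semigroups in Hilbert space. J. Funct. Anal. 18, 15--26 (1975)

\bibitem{DL} Duc, P.M., Le, X.T.: A splitting subgradient algorithm for solving
equilibrium problems involving the sum of two bifunctions and application to
Cournot--Nash model. RAIRO Oper. Res. 55, S1395--S1410 (2021)

\bibitem{HV} Hai, T.N., Vinh, N.T.: Two new splitting algorithms for equilibrium
problems. Rev. R. Acad. Cienc. Exactas F\'is. Nat. Ser. A Mat. 111, 1051--1069
(2017)

\bibitem{Hieu} Hieu, D.V.: Projection methods for solving split equilibrium
problems. arXiv:1904.07600 (2019)

\bibitem{MDL} Muu, L.D., Duc, P.M., Le, X.T.: Splitting gradient algorithms for
solving monotone equilibrium problems. arXiv:1804.10372 (2018)

\bibitem{ML} Muu, L.D., Le, X.T.: A splitting algorithm for fixed points of
nonexpansive mappings and equilibrium problems. arXiv:1805.02137 (2018)

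\bibitem{Opial} Opial, Z.: Weak convergence of the sequence of successive
approximations for nonexpansive mappings. Bull. Amer. Math. Soc. 73, 591--597
(1967)

\bibitem{Passty} Passty, G.B.: Ergodic convergence to a zero of the sum of
monotone operators in Hilbert space. J. Math. Anal. Appl. 72, 383--390 (1979)

\bibitem{PS} Peypouquet, J., Sorin, S.: Evolution equations for maximal monotone
operators: asymptotic analysis in continuous and discrete time. J. Convex Anal.
17, 1113--1163 (2010)

\bibitem{SS} Santos, P., Scheimberg, S.: An inexact subgradient algorithm for
equilibrium problems. Comput. Appl. Math. 30, 91--107 (2011)

\bibitem{TX} Tan, K.-K., Xu, H.-K.: Approximating fixed points of nonexpansive
mappings by the Ishikawa iteration process. J. Math. Anal. Appl. 178, 301--308
(1993)

\end{thebibliography}

\end{document}
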